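# Excess Risk Bounds for Causal Regression: The Exact Price of Learning Treatment Effect Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a model for the individual treatment effect can be bounded by observable quantities. Outside of the mean squared error, however, such bounds do not say how close to the optimal loss a learner can get. We answer this question exactly for the quantile loss. For outcomes in $[0,1]$ and every $K\ge1$, we find the smallest $\rho$ for which "loss $\le K\cdot$ best loss $+\rho$" can be guaranteed in large samples. For the mean absolute error, the optimal excess risk is $3-2\sqrt2$. We give a learner that attains this frontier at the minimax rate for arbitrary covariates, reports a certificate of its excess risk, and remains valid under hidden confounding. We also show that one estimator attains the optimal purely multiplicative guarantee for all convex losses at once.

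## 1. Introduction

Decisions about a treatment often depend on more than its average effect. One may want to know how much a typical patient with covariates $X$ gains, or how much the worst-affected tenth lose. These are conditional quantiles of the individual effect $D=Y^1-Y^0$. They minimize the expected quantile loss

$$\psi_\alpha(z)=\alpha z_++(1-\alpha)(-z)_+ .$$

Since $D$ is never observed, this loss cannot be minimized directly. Csillag, Struchiner and Goedert (2024) bound it by the observable losses of two outcome regressions and a $\chi^2$ term for confounding. On this basis they propose meta-learners for quantiles of $D$. They also point out, in their Section 2.3, that their bounds do not show the resulting loss to be near the optimal one.

Some gap is unavoidable, because even an infinite randomized trial reveals only the marginal laws of $Y^1$ and $Y^0$ given $X$. How large is that gap? Can a finite sample reach it when the marginal laws themselves cannot be estimated? We first compute the gap.

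**Theorem 1.1 (Informal).** *Let the outcomes lie in $[0,1]$ and let $\alpha\le1/2$. The smallest excess quantile loss that can be guaranteed from a large randomized trial is*

$$\alpha(1-2\alpha)\ \text{ if }\alpha\le1-1/\sqrt2,\qquad (3-2\sqrt2)(1-\alpha)\ \text{ otherwise}.$$

*If the best loss is multiplied by $K\ge1$, the smallest additive term is an explicit function $\rho_\alpha(K)$. It vanishes exactly when $K\ge1/\alpha$.*

The lower bound holds with no covariates and known marginals. Our second result shows that arbitrary covariates and unknown marginals add only the usual sampling error.

**Theorem 1.2 (Informal).** *For any convex loss, $K\ge1$ and finite class $\mathcal H$, there is a learner returning a model $\hat f$ and a number $\hat r\le\rho(K)$ such that*

$$\mathrm{Loss}(\hat f)\le K\min_{h\in\mathcal H}\mathrm{Loss}(h)+\hat r+O\Big(\sqrt{\log|\mathcal H|/n}+\sqrt\Delta\Big),$$

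*where the confounding term $\Delta$ is zero in a randomized trial.*

This paper contributes the following:

- The exact frontier $\rho_\alpha(K)$ for all $\alpha$ and $K$. An extreme-point argument reduces the optimization over all marginals and couplings to explicit configurations on arithmetic progressions.
- A learner that attains the frontier with no smoothness or realizability assumption, and a matching lower bound on its sampling error.
- A single estimator with the optimal multiplicative factor for every convex loss. This factor is finite exactly when the loss satisfies the subadditivity assumption of Csillag et al.
- Examples showing that T-, S- and X-learners miss the frontier. At $K=1$, so does every rule based only on the conditional average treatment effect (CATE).

**Related work.** Sharp bounds on the law of $D$ for given marginals go back to Makarov (1982); see also Fan and Park (2010). Cui and Han (2023) use such bounds for treatment choice. Koch and Imai (2025) characterize the counterfactual losses whose risk differences are identified. For the squared loss, which is one of these, Lan and Syrgkanis (2024) obtain optimal oracle inequalities.

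The closest work is Addanki and Bhandari (2024). For $m$-valued outcomes without covariates, they find the optimal error *in rank* for the median effect. Their binary hard instance is a special case of our construction. We treat the loss itself, all quantile levels, continuous outcomes and covariates.

Our learners combine several existing tools. Ji, Lei and Spector (2023) use Kantorovich potentials to get causal bounds that survive misspecification. Choosing forecasts against weighted tests is the method of defensive forecasting (Vovk et al., 2005) and online multiobjective learning (Lee et al., 2022), and we use the product weights of Cesa-Bianchi et al. (2007). Benchmarks defined through indistinguishable laws appear in partial monitoring (Rustichini, 1999). Using one predictor for many losses is the idea of omniprediction (Gopalan et al., 2022). Bousquet, Kane and Moran (2019) study optimal approximation factors in density estimation.

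## 2. Exact Bounds for Causal Regression

We observe $n$ i.i.d. copies of $(X,T,Y)$, where $T\in\{0,1\}$, $Y=Y^T$ and $Y^1,Y^0\in[0,1]$. A *loss* is a convex function $\psi:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. We write $L$ for its Lipschitz constant on $[-3,3]$. The risk of a model $f$ is

$$R(f)=\mathbb E[\psi(D-f(X))].$$

Models take values in $[-1,1]$, since clipping never increases the risk. In a *balanced trial*, $T$ is a fair coin independent of $(X,Y^1,Y^0)$.

For a law $\pi$ of $(Y^1,Y^0)$ and a number $t$, put $R_\pi(t)=\mathbb E_\pi[\psi(D-t)]$.

**Definition 2.1 (Frontier).** Fix $K\ge1$. For a pair $\mu=(\mu_1,\mu_0)$ of laws on $[0,1]$, with set of couplings $\Pi(\mu)$, let

$$r(\mu)=\min_{t\in[-1,1]}\ \max_{\pi\in\Pi(\mu),\ s\in[-1,1]}\big\{R_\pi(t)-KR_\pi(s)\big\},\qquad \rho_\psi(K)=\sup_\mu r(\mu).$$

Point masses show that $\rho_\psi(K)\ge0$. Two couplings always suffice to witness the frontier.

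**Lemma 2.2.** *Let $0\le\gamma<\rho_\psi(K)$. There are laws $\pi_+,\pi_-$ with the same marginals, and numbers $-1\le s_-<s_+\le1$, such that the functions*

$$\Phi_\pm(t)=R_{\pi_\pm}(t)-KR_{\pi_\pm}(s_\pm)$$

*satisfy $\max\{\Phi_+(t),\Phi_-(t)\}>\gamma$ for all $t\in[-1,1]$.*

*Consequently, let $\mathcal H$ consist of the two constants $s_\pm$. For every learner and every $n$, there is a balanced trial in which $R(\hat f)>K\min_{h\in\mathcal H}R(h)+\gamma$ with probability at least $1/2$.*

All proofs are in Appendix A.

### 2.1 Quantile regression

Fix $\alpha\in(0,1)$. Write $\rho_\alpha$ for $\rho_{\psi_\alpha}$, and let $\alpha_*=\min\{\alpha,1-\alpha\}$. A *ladder* consists of integers $j,k\ge1$ and reals $p,q$ with

$$|j-k|\le1,\qquad 0\le p<\alpha,\qquad 0\le q<1-\alpha,\qquad jp+kq=1 .$$

Put $g=2/(j+k-1)$, $A=\alpha-p$ and $B=1-\alpha-q$. The *value* of the ladder is

$$v=g\,\frac{AB}{A+B}\left[1-(K-1)\left(\frac{(1-\alpha)jp}{A}+\frac{\alpha kq}{B}\right)\right].\tag{1}$$

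A ladder describes outcomes on arithmetic progressions of step $g$ that can be paired in two ways. In the first pairing the effect is constant, except that a fraction $p$ of the units have effect $-1$. In the second the constant is lower by $g$, and a fraction $q$ have effect $+1$. No other configuration is harder.

**Theorem 2.3 (Exact frontier).** *For all $\alpha\in(0,1)$ and $K\ge1$,*

$$\rho_\alpha(K)=\max\Big\{0,\ \sup_{\text{ladders}}v\Big\}.$$

**Corollary 2.4.**

*(a) The optimal excess risk is*

$$\rho_\alpha(1)=\begin{cases}\alpha_*(1-2\alpha_*),&\alpha_*\le1-1/\sqrt2,\\ (3-2\sqrt2)(1-\alpha_*),&\alpha_*\ge1-1/\sqrt2,\end{cases}$$

*and binary outcomes attain it. For the absolute loss $2\psi_{1/2}$ it equals $3-2\sqrt2$.*

*(b) $\rho_\alpha(K)=0$ if and only if $K\ge1/\alpha_*$.*

*(c) Restrict the outcomes to $\{0,\frac1{m-1},\dots,1\}$, where $m\ge2$. Then the frontier of the absolute loss vanishes if and only if $K\ge(4m-4)/(2m-1)$.*

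Thus the quartiles are the hardest quantiles in excess risk, with $\rho_{1/4}(1)=1/8$. The two ends of the frontier also have different worst cases. For the absolute loss, binary outcomes maximize the excess risk. Yet they admit the factor $4/3$, whereas continuous outcomes require the factor $2$.

### 2.2 A meta-learner that attains the frontier

To allow for confounding, we adopt the setting of Csillag et al. Let $U$ be an unobserved variable with $(Y^1,Y^0)\perp T\mid X,U$. Let $w^1,w^0\ge0$ be fixed weights with $\mathbb E[w^a(X)\mid T=a]=1$. Define

$$\Delta_{T=a}=\mathbb E\left[\left(w^a(X)\frac{\mathbb P[T=a\mid X,U]}{\mathbb P[T=a]}-1\right)^2\right],\qquad \beta=\sqrt{\Delta_{T=1}}+\sqrt{\Delta_{T=0}} .$$

The learner is given the sample weight

$$\omega=\sum_{a}w^a(X)\frac{\mathbf 1[T=a]}{\mathbb P[T=a]}$$

and a bound $V\ge\omega$. Since $\mathbb E\omega=2$, we have $V\ge2$ and $\mathbb E\omega^2\le2V$. A balanced trial with $w^a\equiv1$ has $V=2$ and $\beta=0$. For $\delta\in(0,1)$, set

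$$\varepsilon_N=\sqrt{V\log(4N^2/\delta)/n}.$$

Let $\nu(x)$ be the pair of conditional laws of $Y^1$ and $Y^0$ given $X=x$. An oracle that knew $\nu$ could play the minimizer in Definition 2.1 at every $x$ and would guarantee the additive term $\mathbb E\,r(\nu(X))$. Without assumptions, $\nu$ cannot be estimated at any uniform rate.

Our learner forecasts the two marginals, but the forecasts need not be accurate. By Kantorovich duality, their errors affect the comparison with a given $h$ through a single expectation. It therefore suffices to pass one test for each hypothesis.

The learner also accepts a fixed pilot estimate $\tilde\nu$ of $\nu$, which may be arbitrarily wrong. Let $d(\mu,\mu')=\sum_aW_1(\mu_a,\mu'_a)$, where $W_1$ is the Wasserstein distance.

**Theorem 2.5 (PAC bound with a certificate).** *Fix a loss $\psi$, a factor $K\ge1$ and a class $\mathcal H$ of $M$ models. Put $L'=(1+K)L$, and suppose $\varepsilon=\varepsilon_{M+1}\le1$. There is a learner returning a model $\hat f$ and a number $\hat r\le\rho_\psi(K)$ such that, with probability at least $1-\delta$,*

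$$R(\hat f)\le K\min_{h\in\mathcal H}R(h)+\hat r+L'(6\varepsilon+\beta),\tag{2}$$

$$\hat r\le\mathbb E\,r(\nu(X))+L'\big(2\,\mathbb E\,d(\tilde\nu(X),\nu(X))+7\varepsilon+\beta\big).\tag{3}$$

In a randomized trial, (2) is an observable bound on $R(\hat f)-K\min_hR(h)$. By (3), this certificate matches the oracle's guarantee when the pilot is good. For any pilot, $\hat r$ is at most the frontier.

If $\mathcal H$ is an $\eta$-cover of an infinite class in $L^1(P_X)$, then (2) holds for that class with an extra term $KL\eta$. Lemma 2.2 and Theorem 2.5 also hold, with the same proofs, for outcomes restricted to a finite set.

The sampling term cannot be improved. Let $\mathcal E_{n,M}(K)$ be the infimum of all $\gamma$ with the following property: for every class of at most $M$ models, some learner achieves $R(\hat f)\le K\min_hR(h)+\gamma$ with probability at least $2/3$ in every balanced trial.

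**Theorem 2.6 (Minimax rate).** *Take the loss $\psi_\alpha$ and $1\le K<1/\alpha_*$. For all large $n$ and $n^2\le M\le e^n$,*

$$\mathcal E_{n,M}(K)=\rho_\alpha(K)+\Theta\big(\sqrt{\log M/n}\big),$$

*with constants depending only on $\alpha$ and $K$.*

### 2.3 Beyond the quantile loss

For a general loss we can locate the end of the frontier. Let $c_\psi\in[1,\infty]$ be the least constant such that

$$\mathbb E\,\psi(Z-\mathbb EZ)\le c_\psi\,\mathbb E\,\psi(Z)\tag{4}$$

for all $Z$ taking at most two values. This is the re-centering constant of Pinelis (2011). Replacing $\psi$ by $\psi(S\,\cdot)$, which amounts to allowing outcomes in $[0,S]$, leaves it unchanged.

**Theorem 2.7 (One estimator for all losses).**

*(a) Let $|\mathcal H|=M$ and $\varepsilon=\varepsilon_{4nM}\le1$. There is an estimator $\hat f$, not depending on the loss, such that with probability at least $1-\delta$, simultaneously for all losses with $c_\psi<\infty$,*

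$$R(\hat f)\le c_\psi\min_{h\in\mathcal H}R(h)+L(9\varepsilon+\beta).$$

*(b) If $1\le K<c_\psi$, then $\rho_{\psi(S\cdot)}(K)>0$ for all large $S$.*

*(c) $c_\psi<\infty$ if and only if there is a $C$ with $\psi(x\pm y)\le C(\psi(x)+\psi(y))$ for all $x,y$. Moreover, $c_\psi=1$ if and only if $\psi$ is a multiple of the squared loss.*

By (b) and Lemma 2.2, no smaller factor works on all outcome ranges, even for a learner designed for one loss. Csillag et al. introduced the condition in (c) to decompose the loss of a meta-learner. Among convex losses, it is exactly the condition under which individual effects can be learned up to a constant factor.

## 3. Applications

### 3.1 Standard meta-learners

Consider a balanced trial with no covariates. Let $Z$ be uniform on $[0,1]$, let $\eta>0$ be small, and set

$$Y^1=\mathbf 1[Z>\alpha-\eta],\qquad Y^0=\mathbf 1[Z>\alpha+\eta].$$

The $\alpha$-quantiles of the two arms are $1$ and $0$. With infinite data, the T- and S-learners of Künzel et al. (2019), trained with $\psi_\alpha$, therefore predict $1$. The X-learner with equal weights predicts at least $1/2$.

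However, $D=0$ with probability $1-2\eta$. The T-learner has risk $(1-\alpha)(1-2\eta)$, while the constant $0$ has risk $2\alpha\eta$. Letting $\eta\to0$ shows that none of the three has a finite factor, and gives the following comparison.

| Loss | Optimal excess risk | T-learner, worst case | Optimal factor |
|---|---|---|---|
| $\psi_{0.1}$ | $0.08$ | $\ge0.9$ | $10$ |
| $\psi_{0.25}$ | $0.125$ | $\ge0.75$ | $4$ |
| Absolute | $0.1716$ | $\ge1$ | $2$ |

### 3.2 Rules based on the CATE

The estimator in Theorem 2.7 uses only a pseudo-outcome for the CATE. At $K=1$ the CATE is not enough. Take the absolute loss and the two effect laws

$$0.7\,\delta_1+0.3\,\delta_{-1}\qquad\text{and}\qquad0.8\,\delta_{1/4}+0.2\,\delta_1 .$$

Both have mean $0.4$, so a function of the CATE makes the same prediction $t$ for both. Its excess risks are at least $0.4(1-t)$ and $0.6(t-1/4)$. The average of these with weights $0.6$ and $0.4$ is $0.18>3-2\sqrt2$.

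## 4. Conclusion

We have determined how close to optimal the quantile loss of a treatment effect model can be guaranteed to be. The same limit applies with known marginals and with arbitrary covariates, and it is reached at the minimax rate.

Three questions remain. The learner of Theorem 2.5 solves a game over a large net of distributions, and we do not claim that it is computationally efficient. We have not shown that the confounding term is sharp. Finally, for general convex losses we have computed only the end of the frontier.

## A. Theoretical Results

### A.1 The frontier

**Proof of Lemma 2.2.** Choose $\mu$ with $r(\mu)>\gamma$. For $\pi\in\Pi(\mu)$ and $s\in[-1,1]$, the set

$$\{t\in[-1,1]:R_\pi(t)-KR_\pi(s)\le\gamma\}$$

is a compact interval containing $s$. These intervals have empty intersection, so two of them are disjoint. Their values of $s$ differ, which gives $(\pi_\pm,s_\pm)$.

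The covariate-free balanced trials with laws $\pi_+$ and $\pi_-$ produce identically distributed data. The learner's output therefore misses one of the two intervals with probability at least $1/2$. ∎

**Proof of Theorem 2.3, lower bound.** Fix a ladder and put $s_+=jg-1$ and $s_-=1-kg$. Then $s_+-s_-=g$ and $-1\le s_-\le0\le s_+\le1$. Split the population into two blocks.

- The first block has mass $jp$. In it, $Y^1$ is uniform on $\{0,g,\dots,(j-1)g\}$ and $Y^0$ is uniform on $\{1-(j-1)g,\dots,1\}$. Pairing the values in increasing order gives $D=s_-$. Shifting the pairing cyclically gives $D=s_+$, except on the pair $(Y^1,Y^0)=(0,1)$, which has total mass $p$.
- The second block has mass $kq$. In it, $Y^0$ is uniform on $\{0,g,\dots,(k-1)g\}$ and $Y^1$ is uniform on $\{1-(k-1)g,\dots,1\}$. Pairing in order gives $D=s_+$. The opposite cyclic shift gives $D=s_-$, except on the pair $(1,0)$, which has total mass $q$.

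All these values lie in $[0,1]$, since $(j-1)g=1+s_-$ and $(k-1)g=1-s_+$. Let $\pi_+$ shift only the first block, and let $\pi_-$ shift only the second. They have the same marginals, and their effect laws are

$$(1-p)\delta_{s_+}+p\,\delta_{-1}\qquad\text{and}\qquad(1-q)\delta_{s_-}+q\,\delta_1 .$$

For $t=s_-+\theta g$ with $\theta\in[0,1]$, these laws give

$$\Phi_+(t)=g\big[(1-\theta)A-(K-1)(1-\alpha)jp\big],\qquad\Phi_-(t)=g\big[\theta B-(K-1)\alpha kq\big].\tag{5}$$

With $\lambda=B/(A+B)$, the convex function $\lambda\Phi_++(1-\lambda)\Phi_-$ equals $v$ on $[s_-,s_+]$. It is therefore at least $v$ everywhere, so $\rho_\alpha(K)\ge v$. ∎

**Proof of Theorem 2.3, upper bound.** Let $0\le\gamma<\rho_\alpha(K)$. We find a ladder with $v>\gamma$.

By Lemma 2.2 and the minimax theorem, there is a $\lambda\in[0,1]$ with

$$F:=\min_{t\in[s_-,s_+]}\big\{\lambda\Phi_+(t)+(1-\lambda)\Phi_-(t)\big\}>\gamma .$$

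Rounding all outcomes to a fine grid preserves this inequality and the equality of the marginals. So we may assume that $Y^1$ has finitely many atoms $y^1_l$ and $Y^0$ has finitely many atoms $y^0_{l'}$.

From now on we freeze $\lambda$ and the masses that $\pi_\pm$ give to the index pairs $(l,l')$. We move only the atoms and $s_\pm$. Such moves keep the marginals of $\pi_+$ and $\pi_-$ equal.

*Step 1: we may assume $s_-\le0\le s_+$.* Suppose $\sigma=-s_+>0$. Replace $Y^1$ by $\min\{Y^1,1-\sigma\}$ and $Y^0$ by $\max\{Y^0,\sigma\}$. Whenever this changes the effect, the new effect $\tilde D$ satisfies $s_+\le\tilde D\le D$.

For $t,s\le s_+$, the quantity $\psi_\alpha(D-t)-K\psi_\alpha(D-s)$ then increases by $(K-1)\alpha(D-\tilde D)\ge0$. Hence $F$ does not decrease. Now add $\sigma$ to $Y^1$ and to $s_\pm$. This preserves $F$, keeps the outcomes in $[0,1]$, and makes $s_+=0$.

The case $s_->0$ follows by exchanging the arms and replacing $\alpha$ by $1-\alpha$.

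*Step 2: we may assume that $1+s_+$ and $1-s_-$ are multiples of $g=s_+-s_-$.* Consider the polytope of configurations $((y^1_l),(y^0_{l'}),s_+,s_-)$ in which:

- all atoms lie in $[0,1]$, $s_+\in[0,1]$ and $s_-\in[-1,0]$;
- each quantity $y^1_l-y^0_{l'}-s_\pm$ is nonnegative if it is nonnegative in the present configuration, and nonpositive otherwise.

On this polytope, $R_{\pi_+}(s_+)$ and $R_{\pi_-}(s_-)$ are linear. The function

$$\min_{s_-\le t\le s_+}\big\{\lambda R_{\pi_+}(t)+(1-\lambda)R_{\pi_-}(t)\big\}$$

is convex, being a partial minimum of a jointly convex function over a convex set. So $F$ is convex, and $F>\gamma$ at some vertex. Move to that vertex. There $g>0$, since $g=0$ would give $F\le0$.

We claim that $1+s_+$ and $1-s_+$ both lie in $g\mathbb Z$. Suppose not. Then at most one of the four expressions

$$1,\qquad s_+,\qquad1+s_+,\qquad1-s_+\tag{6}$$

lies in $g\mathbb Z$, because any two of them generate an additive group containing both $1\pm s_+$.

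Call $0$, $1$, $s_+$ and $1+s_+$ the *anchors*. Call the anchors, the $y^1_l$ and the $y^0_{l'}+s_+$ the *points*. Every active constraint of the polytope says that two points differ by a particular integer multiple of $g$.

Up to sign, the differences between anchors are the expressions in (6). So the relations of this kind among the anchors amount to at most one linear equation in $(g,s_+)$. Move $(g,s_+)$ along a line on which that equation remains true.

To extend this motion to the atoms, partition the points into classes modulo the original $g$. In each class pick a base point, taking an anchor if there is one and otherwise keeping the base fixed. Move each point so that it remains the same integer multiple of $g$ from its base. This is consistent for the anchors by the choice of the line.

All active constraints remain equalities, so small moves in both directions stay in the polytope. This is impossible at a vertex, and the claim follows.

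Thus $1+s_+=jg$ and $1-s_-=kg$ for integers $j,k\ge1$. Adding gives $g=2/(j+k-1)$. Subtracting gives $|j-k|\,g=|s_++s_-|\le g$.

*Step 3: comparison with a ladder.* Define

$$p=\frac{\mathbb E_{\pi_+}(s_+-D)_+}{jg},\qquad q=\frac{\mathbb E_{\pi_-}(D-s_-)_+}{kg}.$$

Both couplings have the same mean effect $\tau$. Hence $g(jp+kq)\ge(s_+-\tau)+(\tau-s_-)=g$.

Since $(s_+-D)_+\le jg$ and $j\ge1$,

$$\psi_\alpha(D-s_-)-\psi_\alpha(D-s_+)=\alpha g-\min\{(s_+-D)_+,\,g\}\le\alpha g-\frac{(s_+-D)_+}{j}.$$

By convexity, $R_{\pi_+}(t)-R_{\pi_+}(s_+)\le(1-\theta)g(\alpha-p)$ at $t=s_-+\theta g$. Also $R_{\pi_+}(s_+)\ge(1-\alpha)jgp$. The symmetric argument applies to $\pi_-$. So both relations in (5) hold with "$\le$".

Their right-hand sides are nonincreasing in $p$ and $q$. We may therefore decrease $p$ and $q$ until $jp+kq=1$. Minimizing over $\theta$ gives

$$\gamma<F\le g\Big[\min\{\lambda A,(1-\lambda)B\}-(K-1)\big(\lambda(1-\alpha)jp+(1-\lambda)\alpha kq\big)\Big].$$

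This forces $A,B>0$, so $(j,k,p,q)$ is a ladder. As a function of $\lambda$, the right-hand side is piecewise linear and nonpositive at $0$ and $1$. Its only kink is at $B/(A+B)$, where it equals $v$. Hence $v>\gamma$. ∎

**Proof of Corollary 2.4.** Formula (1) is invariant under exchanging $(\alpha,j,p)$ with $(1-\alpha,k,q)$, so assume $\alpha\le1/2$. Write $H=AB/(A+B)$, which is concave and increasing in $(A,B)$.

(a) Here $v=gH$. For $(j,k)=(1,2)$, the outcomes are binary and the constraints are $A+2B=1-\alpha$ and $A\le\alpha$. On this line, $H$ is maximized at $A=(1-\alpha)/(1+\sqrt2)$, with value $(3-2\sqrt2)(1-\alpha)$. That point is feasible exactly when $\alpha\ge1-1/\sqrt2$. Otherwise the maximum is at $A=\alpha$ and equals $\alpha(1-2\alpha)$.

It remains to rule out the other pairs. The pair $(1,1)$ is infeasible because $p+q<1$. For $(2,1)$ we have $2A+B=\alpha$, so $v\le(3-2\sqrt2)\alpha$, which is at most the claimed value.

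Now let $j+k\ge4$. If $\alpha\le1/4$, then $v\le\frac23\alpha(1-\alpha)\le\alpha(1-2\alpha)$. If $\alpha\ge1/4$, the claimed value is at least $(3-2\sqrt2)/2>1/12$, while

$$v\le\frac g4(A+B)\le\frac g4\Big(1-\frac1{\max\{j,k\}}\Big).$$

This bound equals $1/12$ for $(2,2)$. It is at most $1/(2(j+k+1))\le1/12$ when $j+k\ge5$.

(b) Let $J=(1-\alpha)jp/A+\alpha kq/B$. A ladder has positive value exactly when $(K-1)J<1$. We always have $J\ge\frac\alpha{1-\alpha}(jp+kq)=\frac\alpha{1-\alpha}$. This bound is approached by $p=0$, $q=1/k$ and $j=k\to\infty$. So a positive value exists exactly when $K<1/\alpha$.

(c) The maximum over $s$ in Definition 2.1 is attained at a multiple of $1/(m-1)$. We may therefore take $g=s_+-s_-\ge1/(m-1)$ in Lemma 2.2.

Skip Steps 1 and 2. The inequalities of Step 3 hold for the real numbers $j=(1+s_+)/g\ge1$ and $k=(1-s_-)/g\ge1$, and $j+k=1+2/g\le2m-1$. A positive frontier thus requires $(K-1)J<1$. With $\alpha=1/2$, Jensen's inequality gives

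$$J=\frac{jp}{1-2p}+\frac{kq}{1-2q}\ge\frac{j+k}{j+k-2}\ge\frac{2m-1}{2m-3}.$$

Equality holds for $(j,k)=(m,m-1)$ and $p=q=1/(2m-1)$, and this ladder is supported on the given grid. The threshold is therefore $K=1+\frac{2m-3}{2m-1}$. ∎

### A.2 Finite-sample bounds

We use two auxiliary facts. The first is a form of the change of measure of Csillag et al. If $|\phi|\le1$, then

$$\Big|\mathbb E\big[\omega\,\mathbf 1[T=a]\,\phi(X,Y)\big]-\mathbb E\,\phi(X,Y^a)\Big|\le\sqrt{\Delta_{T=a}}.\tag{7}$$

Indeed, by conditional independence, the first expectation equals that of $\phi(X,Y^a)\,w^a(X)\,\mathbb P[T=a\mid X,U]/\mathbb P[T=a]$. The bound follows by Cauchy–Schwarz.

The second concerns product weights. Write $\mathbb E_{i-1}$ for expectation given the first $i-1$ observations.

**Lemma A.1.** *Let $\xi_{i,e}$, for $i\le n$ and $e\le N$, be adapted, with $|\xi_{i,e}|\le V$ and $\mathbb E_{i-1}\xi_{i,e}^2\le2V$. Suppose $\varepsilon=\varepsilon_N\le1$. Put $\eta=\varepsilon/(2V)$ and $Q_{i,e}=\prod_{l\le i}(1+\eta\xi_{l,e})$. Assume that, for every $i$,*

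$$\sum_eQ_{i-1,e}\,\xi_{i,e}\le\frac Vn\sum_eQ_{i-1,e}.$$

*Then, with probability at least $1-\delta/2$, we have $\frac1n\sum_i\mathbb E_{i-1}\xi_{i,e}\le4\varepsilon$ for all $e$.*

**Proof.** The weights are positive, and their final sum is at most $N(1+\eta V/n)^n\le2N$. For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Therefore

$$Q_{i,e}^{-1}\exp\Big(\eta\sum_{l\le i}\mathbb E_{l-1}\xi_{l,e}-4\eta^2Vi\Big)$$

is a supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ its final value is at most $2N/\delta$ for every $e$. On this event,

$$\frac1n\sum_i\mathbb E_{i-1}\xi_{i,e}\le4\eta V+\frac{\log(4N^2/\delta)}{\eta n}=4\varepsilon.\qquad∎$$

**Proof of Theorem 2.5.** Let $\mathcal N$ be a finite set of pairs of laws that approximates every pair within $1/n$ in $W_1$ in each arm. Round the pilot to take values in $\mathcal N$, which moves it by at most $2/n$ in $d$. Round each $h$ to multiples of $1/n$, which changes $R(h)$ by at most $L/n$. Note that $2/n\le\varepsilon$.

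*Potentials.* We use Kantorovich duality (Villani, 2009, Theorem 5.10) in the following form. Let $\varphi$ be a function on $[0,1]^2$ that is $L'$-Lipschitz in each variable. Then there are $L'$-Lipschitz functions $\varphi_1,\varphi_0$ with

$$\varphi(y^1,y^0)\le\varphi_1(y^1)+\varphi_0(y^0),\qquad\sum_a\int\varphi_a\,d\mu_a=\max_{\pi\in\Pi(\mu)}\int\varphi\,d\pi .$$

The Lipschitz bound holds because the two potentials can be taken to be transforms of one another.

Let $t(\mu)$ attain the minimum in Definition 2.1. Centering and rescaling the potentials gives, for every $\mu$ and $s$, two $1$-Lipschitz functions $u^a_{\mu,s}$ with $\int u^a_{\mu,s}\,d\mu_a=0$ and

$$\psi(y^1-y^0-t(\mu))-K\psi(y^1-y^0-s)\le r(\mu)+L'\sum_au^a_{\mu,s}(y^a)\tag{8}$$

for all $y^1,y^0$. Integrating (8) against couplings of another pair $\mu'$ shows that $r(\mu')\le r(\mu)+L'd(\mu,\mu')$.

*Tests.* We use $M+1$ tests. For $e=h\in\mathcal H$, let $u^a_{\mu,e,x}=u^a_{\mu,h(x)}$. For the last test $e=\star$, let $u^a_{\mu,\star,x}$ be a $1$-Lipschitz function with $\mu_a$-mean zero and $\tilde\nu_a(x)$-mean $W_1(\mu_a,\tilde\nu_a(x))$. It exists by the dual formula for $W_1$. All these functions are bounded by $1$ in absolute value.

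*Forecasts.* At round $i$, let $\bar Q_e$ be the weights $Q_{i-1,e}$ normalized to sum to one. For every $x$ there is a distribution $P_i(\cdot\mid x)$ on $\mathcal N$ such that

$$\sum_\mu P_i(\mu\mid x)\sum_e\bar Q_e\,u^a_{\mu,e,x}(y)\le\frac1n\qquad\text{for all }a\in\{0,1\},\ y\in[0,1].\tag{9}$$

To see this, let an opponent choose any distribution of $(a,y)$. Respond with a $\mu\in\mathcal N$ that is within $1/n$ of the law of $y$ given $a$, in each arm of positive probability. Each $u^a_{\mu,e,x}$ is $1$-Lipschitz with $\mu_a$-mean zero, so the expected payoff is at most $1/n$. The minimax theorem gives (9). We take the solution of least Euclidean norm, which is a measurable choice.

Define

$$\bar u^a_{i,e}(x,y)=\sum_\mu P_i(\mu\mid x)\,u^a_{\mu,e,x}(y),\qquad\xi_{i,e}=\omega_i\,\bar u^{T_i}_{i,e}(X_i,Y_i),$$

$$f_i(x)=\sum_\mu P_i(\mu\mid x)\,t(\mu),\qquad r_i(x)=\sum_\mu P_i(\mu\mid x)\,r(\mu).$$

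Update the weights as in Lemma A.1, and return

$$\hat f=\frac1n\sum_if_i,\qquad\hat r=\frac1n\sum_ir_i(X_i)\le\rho_\psi(K).$$

*Analysis.* By (9), Lemma A.1 applies. Together with (7), it shows that with probability at least $1-\delta/2$, for all $e$,

$$\frac1n\sum_i\sum_a\mathbb E_{i-1}\,\bar u^a_{i,e}(X_i,Y_i^a)\le4\varepsilon+\beta.\tag{10}$$

Let $\bar r=\frac1n\sum_i\mathbb E_{i-1}r_i(X_i)$. The function $r$ takes values in $[-2KL,2L]$, an interval of length $2L'$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$|\hat r-\bar r|\le L'\sqrt{2\log(4/\delta)/n}\le L'\varepsilon .$$

Work on both events. Apply (8) with $s=h(X_i)$ and average over $\mu$, over the $i$th unit, and over $i$. Convexity of $\psi$ and (10) give

$$R(\hat f)-KR(h)\le\bar r+L'(4\varepsilon+\beta).$$

Replacing $\bar r$ by $\hat r$ and undoing the rounding of $h$ proves (2).

For (3), the triangle inequality and the choice of the last test give

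$$d(\mu,\nu(x))\le\sum_a\int u^a_{\mu,\star,x}\,d\nu_a(x)+2\,d(\tilde\nu(x),\nu(x)).$$

Since $r$ is $L'$-Lipschitz for $d$, averaging and using (10) yields

$$\bar r\le\mathbb E\,r(\nu(X))+L'\big(4\varepsilon+\beta+2\,\mathbb E\,d(\tilde\nu(X),\nu(X))\big).$$

Replacing $\bar r$ by $\hat r$ costs $L'\varepsilon$. Undoing the rounding of the pilot costs $4L'/n\le2L'\varepsilon$. ∎

**Proof of Theorem 2.6.** The upper bound follows from Theorem 2.5, or from $R\le2L$ when $\varepsilon>1$.

For the lower bound, $\rho=\rho_\alpha(K)$ is positive by Corollary 2.4(b). Since $v\le g\min\{A,B\}$, the ladders with $v\ge\rho/2$ form a compact set. Fix a ladder with $v=\rho$, together with its couplings $\pi_\pm$. The constants below depend only on this ladder.

For $\zeta\in(0,1)$, let

$$\pi^\zeta_\pm=(1-\zeta)\pi_\pm+\zeta\,\pi_\pm(\,\cdot\mid D=s_\pm).$$

Formulas (5) hold for these laws, with $p$ and $q$ multiplied by $1-\zeta$. Then $A$ and $B$ become $A_\zeta=A+\zeta p$ and $B_\zeta=B+\zeta q$. Let $v_\zeta$ be the resulting value of (1).

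The bracket in (1) is positive and nondecreasing in $\zeta$. The factor $A_\zeta B_\zeta/(A_\zeta+B_\zeta)$ has derivative at least $pB^2+qA^2>0$. Hence $v_\zeta\ge\rho+c_1\zeta$ for some $c_1>0$.

Let $X$ have $M$ independent Bernoulli$(\lambda)$ coordinates, where $\lambda=B_\zeta/(A_\zeta+B_\zeta)$. In world $e$, the potential outcomes have law $\pi_+^\zeta$ if $X^{(e)}=1$ and law $\pi^\zeta_-$ otherwise. Let $\mathcal H$ consist of the models $h_e=s_-+gX^{(e)}$.

Clipping a prediction to $[s_-,s_+]$ increases neither conditional risk, because these risks are convex and are minimized at $s_+$ and $s_-$. So it suffices to consider $f=s_-+g\theta(X)$ with $0\le\theta\le1$. In world $e$, (5) gives

$$R(f)-KR(h_e)=v_\zeta-g(A_\zeta+B_\zeta)\,\mathbb E\big[\theta(X)(X^{(e)}-\lambda)\big].$$

Say that $f$ *succeeds* in world $e$ if this is at most $\rho+c_1\zeta/2$. Since $g(A_\zeta+B_\zeta)\le1$, success requires the last expectation to be at least $c_1\zeta/2$. The variables $X^{(e)}-\lambda$ are orthogonal with norm at most $1/2$. By Bessel's inequality, any $f$ succeeds in at most $(c_1\zeta)^{-2}$ worlds.

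Take $\zeta^2=c_2\log M/n$ with $c_2\in(0,1)$. For large $n$, we have $(c_1\zeta)^{-2}\le n\le\sqrt M$.

As a reference, keep the law of $X$ and use the unperturbed couplings. The observed law then does not depend on $e$. Since $d\pi^\zeta_\pm/d\pi_\pm=1+O(\zeta)$, the sample in each world has Kullback–Leibler divergence at most $Cn\zeta^2$ from this reference.

Draw $e$ uniformly. With data from the reference law, any learner succeeds in world $e$ with probability at most $M^{-1/2}$. With data from world $e$, the data processing inequality therefore gives

$$\mathbb P[\text{success}]\le\frac{Cc_2\log M+\log2}{\frac12\log M}\le\frac12$$

for small $c_2$ and large $n$. Hence $\mathcal E_{n,M}(K)\ge\rho+c_1\zeta/2$. ∎

### A.3 General losses

We first turn (4) into a pointwise inequality with a monotone multiplier. Monotonicity is what allows one family of tests to serve all losses.

**Lemma A.2.** *Let $c=c_\psi<\infty$. There is a nondecreasing function $G:\mathbb R\to[-L,L]$ with $G(0)=0$ such that*

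$$\psi(z)\le c\,\psi(z-b)+G(b)\,z\qquad\text{for all }|z|\le3\text{ and }b\in\mathbb R.$$

**Proof.** The case $b=0$ holds because $c\ge1$. For $b>0$, set

$$G(b)=\sup_{0<z\le3}\frac{\psi(z)-c\,\psi((z-b)_+)}{z}.$$

This is nondecreasing in $b$ and lies in $[0,L]$. It gives the inequality for $z\ge0$, since $\psi((z-b)_+)\le\psi(z-b)$.

For negative arguments, let $z,z'>0$ and $b'=\min\{b,z\}$. Apply (4) to the variable equal to $z-b'$ with probability $z'/(z+z')$ and to $-z'-b'$ otherwise. Its mean is $-b'$. Using $\psi(-z'-b')\le\psi(-z'-b)$, we get

$$z'\psi(z)+z\psi(-z')\le c\big[z'\psi((z-b)_+)+z\psi(-z'-b)\big].$$

Divide by $zz'$ and take the supremum over $z$. This gives $G(b)z'\le c\,\psi(-z'-b)-\psi(-z')$, which is the inequality at $-z'$.

For $b<0$, apply the construction to $\psi(-\,\cdot)$ and reflect. ∎

**Proof of Theorem 2.7.** (a) For $l=1,\dots,2n$, define the ramps

$$\sigma_l(b)=\min\{1,(nb-l+1)_+\},\qquad\sigma_{-l}(b)=-\sigma_l(-b).$$

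We use the $4nM$ tests $e=(h,l)$ and the pseudo-outcome $\Gamma=(2T-1)\,\omega\,(Y-\tfrac12)$. At round $i$, let $f_i(x)$ be the smallest root in $[-1,1]$ of

$$t\mapsto\sum_{h,l}Q_{i-1,(h,l)}\,\sigma_l(h(x)-t).$$

A root exists because this function is continuous, nonnegative at $-1$ and nonpositive at $1$. Put

$$\xi_{i,(h,l)}=\sigma_l\big(h(X_i)-f_i(X_i)\big)\,\big(\Gamma_i-f_i(X_i)\big),\qquad\hat f=\frac1n\sum_if_i .$$

We have $|\xi|\le\omega/2+1\le V$ and $\mathbb E_{i-1}\xi^2\le V/2+3\le2V$. The weighted sum of the $\xi_{i,e}$ is zero, so Lemma A.1 applies. Its event does not depend on the loss.

Now fix $\psi$. Let $\bar G$ interpolate $G$ linearly between the multiples of $1/n$ in $[-2,2]$. Then $\bar G$ is a nonnegative combination of the ramps, with total coefficient at most $2L$.

Given $|z|,|b|\le2$, apply Lemma A.2 at $(z+b'-b,\,b')$ for each of the two grid neighbors $b'$ of $b$, and average. This gives

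$$\psi(z)\le c_\psi\,\psi(z-b)+\bar G(b)\,z+2L/n .$$

Substitute $z=D-f_i(X)$ and $b=h(X)-f_i(X)$, take expectations, and average over $i$. By (7), replacing $D$ with $\Gamma$ in the term $\bar G(b)z$ costs at most $L\beta/2$. Convexity and Lemma A.1 then yield

$$R(\hat f)\le c_\psi R(h)+8L\varepsilon+L\beta/2+2L/n,$$

and $2/n\le\varepsilon$.

(b) Choose a two-valued $Z$ with $\mathbb E\psi(Z-\mathbb EZ)>K\,\mathbb E\psi(Z)$. Let $z>0$ and $-z'<0$ be the values of $Z-\mathbb EZ$. Work with outcomes in $[0,S]$, where $S\ge\max\{z+z',|\mathbb EZ|\}$, and let both marginals be uniform on $[0,z+z')$.

Under the coupling $Y^1=Y^0$, with $s=0$, the expression in Definition 2.1 is positive for every $t\ne0$.

For $t=0$, use the rotation coupling $Y^1=Y^0+z\bmod(z+z')$, as in Whitmeyer (2026). Under it, $D$ has the law of $Z-\mathbb EZ$, so the expression is positive at $s=-\mathbb EZ$. The minimum over $t$ is attained, and is therefore positive.

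(c) If the subadditivity condition holds, Jensen's inequality gives

$$\mathbb E\psi(Z-\mathbb EZ)\le C\big(\mathbb E\psi(Z)+\psi(\mathbb EZ)\big)\le2C\,\mathbb E\psi(Z).$$

Conversely, let $c=c_\psi<\infty$. Taking $Z$ uniform on $\{0,x\}$ gives $\psi(-x/2)\le c\,\psi(x)$. Taking $Z=x$ with probability $1/4$ and $Z=-x/2$ otherwise gives

$$\psi(9x/8)\le c\big(\psi(x)+3\psi(-x/2)\big)\le c(1+3c)\,\psi(x).$$

Combining and iterating these two bounds gives $\psi(\pm2x)\le C'\psi(x)$ for a constant $C'$. By convexity,

$$\psi(x\pm y)\le\tfrac12\big(\psi(2x)+\psi(\pm2y)\big)\le\tfrac{C'}2\big(\psi(x)+\psi(y)\big).$$

Finally, the squared loss has $c_\psi=1$. Conversely, suppose $c_\psi=1$, and let $Z$ be centered with values $z>0$ and $-z'<0$. Then $b=0$ minimizes $\mathbb E\psi(Z-b)$. If $\psi$ is differentiable at $z$ and $-z'$, this gives $\psi'(z)/z=\psi'(-z')/(-z')$. So $\psi'(z)/z$ is constant almost everywhere, and $\psi$ is a multiple of $z^2$. ∎
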